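# Small Valuation Algebras for Short Circuit Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of Short Circuit Logic is satisfiable if it evaluates to true in some valuation algebra, a state machine that describes the side-effects of its atoms. For free, repetition-proof and contractive side-effects, In 't Veld showed how to find such an algebra in polynomial time. His algebras have up to $n+1$ valuations for a formula with $n$ occurrences of atoms.

We study how far this number can be reduced. If the formula is propositionally satisfiable, so that one valuation would suffice, then a contractive algebra with $O(n/\log n)$ valuations can be found in polynomial time. Unless 3-SAT on $k$ variables can be solved in time $O(2^{k^{1-\delta}})$ for some $\delta>0$, no polynomial-time algorithm reaches $n/(\log n)^{1+\varepsilon}$ for any $\varepsilon>0$, even with unrestricted side-effects. Under the same assumption, the best polynomial-time approximation ratio for the smallest algebra is $n/(\log n)^{1+o(1)}$. The lower bound places tests along an arithmetic Kakeya set.

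# 1 Introduction

Suppose that we want to test the following piece of a program.

```
if ( a() && a() && a() && !a() )
{
  print("Reached")
}
```

To reach the print statement, we must supply a function `a()` that returns true three times and then false. Such a function has to count its calls, so it needs four internal states. Knowing that a condition can be satisfied therefore leaves open how complicated its environment must be.

Short Circuit Logic [5] describes conditions of this kind, and valuation algebras [4] describe their environments. In *Satisfiability of Short Circuit Logic* [13], In 't Veld proves that five classes of valuation algebras give only three notions of satisfiability. For memorizing and static algebras the notion is propositional satisfiability, and one valuation is always enough. For free, repetition-proof and contractive algebras, a satisfying path can be found efficiently. His constructors $\mathrm{va}$ and $\mathrm{cva}$ then turn this path into an algebra, spending about one valuation on each step. This suggests three questions:

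- *How many valuations can a satisfiable formula require?*
- *If a few valuations suffice, how few can be found in polynomial time?*
- *Do the answers depend on the type of side-effect?*

The closest earlier results concern automata learning. Pitt and Warmuth [12] proved that the smallest automaton consistent with a sample is hard to approximate. Chalermsook, Laekhanukit and Nanongkai [6] raised the hardness factor to $n^{1-\varepsilon}$ for samples of size $n$. Ehlers [8] gave related results for short periodic witnesses of $\omega$-automata. Dumitru, Yoshinaka and Shinohara [7] proved NP-completeness of finding a smallest Mealy machine with one prescribed run. That is our problem for free algebras and conjunctions of literals.

For general formulas, we determine the approximability down to the exponent of the logarithm, assuming that 3-SAT has no $O(2^{k^{1-\delta}})$-time algorithm. The lower bound already holds when the optimum is a single valuation. Its combinatorial ingredient is a construction of Green and Ruzsa [9] of small sets that contain progressions of every difference. Such sets have also been used for lower bounds on hashing [3].

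Chapter 2 collects the definitions. Chapter 3 gives two unconditional examples and an algorithm that saves a logarithmic factor. In Chapter 4 we build formulas for which a small algebra reveals the answer to a SAT instance, and in Chapter 5 we derive the lower bounds. Chapter 6 returns to the three questions.

# 2 Preliminaries

## 2.1 Formulas

Formulas are given by $x ::= \mathrm T \mid a \mid \neg x \mid x\wedge x$, where $a$ ranges over a countably infinite set $\mathcal A$ of atoms. We abbreviate $\mathrm F=\neg \mathrm T$ and $x\vee y=\neg(\neg x\wedge\neg y)$. The connectives are left-sequential and short-circuit, except when we explicitly speak of a *propositional* formula.

The *size* of a formula is its number of atom occurrences, and is denoted by $n$. Constants and double negations can be simplified until $O(n)$ symbols remain, so we measure running times in terms of size. The same convention applies to propositional formulas. Logarithms have base 2.

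## 2.2 Valuation Algebras

**Definition 2.1.** A *valuation algebra* is a non-empty set $V$ of *valuations* with functions $/:\mathcal A\times V\to\{\mathrm T,\mathrm F\}$ and $\bullet:\mathcal A\times V\to V$. These extend to formulas as follows.

- $\mathrm T/H=\mathrm T$ and $\mathrm T\bullet H=H$.
- $(\neg x)/H=\neg(x/H)$ and $(\neg x)\bullet H=x\bullet H$.
- If $x/H=\mathrm T$, then $(x\wedge y)/H=y/(x\bullet H)$ and $(x\wedge y)\bullet H=y\bullet(x\bullet H)$.
- If $x/H=\mathrm F$, then $(x\wedge y)/H=\mathrm F$ and $(x\wedge y)\bullet H=x\bullet H$.

The algebra is *repetition-proof* if $a/(a\bullet H)=a/H$ for all atoms $a$ and all $H$. It is *contractive* if, in addition, $a\bullet(a\bullet H)=a\bullet H$. We write $\mathbf{fr}\supseteq\mathbf{rp}\supseteq\mathbf{cr}$ for the classes of all, repetition-proof and contractive algebras. The letter $K$ always denotes one of these three.

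It helps to think of an algebra as a table. The *entry* $(a,H)$ has *value* $a/H$ and *target* $a\bullet H$, and it is a *loop* if its target is $H$. At a loop, both laws hold automatically.

**Definition 2.2.** A *model* of $x$ is a valuation algebra with a valuation $H$ such that $x/H=\mathrm T$. We write $\mu_K(x)$ for the least number of valuations of a model in $K$, or $\infty$ if there is none.

Clearly $\mu_{\mathbf{fr}}\le\mu_{\mathbf{rp}}\le\mu_{\mathbf{cr}}$, and each of them equals 1 exactly when $x$ is propositionally satisfiable. By [13], if $\mu_K(x)$ is finite, then a model in $K$ with at most $n+1$ valuations can be found in polynomial time. Moreover, $\mu_{\mathbf{rp}}(x)$ is finite exactly when $\mu_{\mathbf{cr}}(x)$ is.

## 2.3 Weak ETH

If P = NP, then smallest models can be found in polynomial time, so a lower bound for algorithms needs an assumption. Following the terminology of [10], *Weak ETH* states that there is no $\delta>0$ for which 3-SAT on $k$ variables can be decided in time $O(2^{k^{1-\delta}})$. All our algorithms are deterministic. We nowhere assume the stronger Exponential Time Hypothesis, on whose status see [10].

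# 3 Constructing Models

We first show that the bound $n+1$ can hardly be improved in the worst case. We then improve on it for formulas that have a small model.

## 3.1 Large Models

**Proposition 3.1.**

a. The formula $x=a\wedge\dots\wedge a\wedge\neg a$ of size $n$ has $\mu_{\mathbf{fr}}(x)=n$.

b. Let $m\ge1$. The formula $y=(a\wedge b)\wedge\dots\wedge(a\wedge b)\wedge a\wedge a\wedge\neg b$ of size $n=2m+3$ has $\mu_{\mathbf{rp}}(y)\le3$ and $\mu_{\mathbf{cr}}(y)\ge n-2$.

*Proof.* For (a.), a chain of $n$ valuations is a model. In any model, let the occurrences of $a$ be evaluated at $H_0,\dots,H_{n-1}$. If $H_i=H_j$ with $i<j$, then $H_{n-1}=H_{n-1-(j-i)}$. But $a$ is false at the former and true at the latter.

For (b.), take valuations $0,1,2$. Let $a$ be true everywhere, with $a\bullet i=\min(i+1,2)$. Let $b$ be true with target 0 at 0 and 1, and a false loop at 2. This algebra is repetition-proof, and $y/0=\mathrm T$.

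In a contractive model the last $a$ has no effect. The evaluation therefore visits $H_0,\dots,H_{2m+1}$, where $H_i=a\bullet H_{i-1}$ for odd $i$ and $H_i=b\bullet H_{i-1}$ for even $i$. The atom $b$ is true at $H_1,H_3,\dots,H_{2m-1}$ and false at $H_{2m+1}$.

Suppose that $H_i=H_j$ with $1\le i<j$. If $j-i$ is even, we get a contradiction as in (a.). If it is odd, then both $a$ and $b$ loop at this valuation, so it equals $H_{2m+1}$. It also equals $H_e$ for an even $e\ge2$, where $b/H_e=b/H_{e-1}=\mathrm T$. This is again a contradiction, so there are at least $2m+1$ valuations. ∎

## 3.2 Relays

Our algorithm will cut an evaluation into pieces and find a separate algebra for each piece. The difficulty is that an algebra has to notice when its piece is over. We arrange this by ending each piece at an entry that it has not used before.

Fix $K$ and a formula $x$. A *move* is an occurrence of an atom in $x$ together with a truth value. Each move determines either the next occurrence to be evaluated, which lies further to the right, or the result of $x$. A *route* is a sequence of consecutive moves from the start of the evaluation to the result $\mathrm T$. It has at most $n$ moves. If the empty sequence is a route, then every algebra is a model, so we disregard this case.

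**Definition 3.2.** A *leg* in an algebra is a non-empty sequence of consecutive moves, with atoms $u_1,\dots,u_m$ and truth values $b_1,\dots,b_m$, together with valuations $H_0,\dots,H_m$ such that $u_i/H_{i-1}=b_i$ and $u_i\bullet H_{i-1}=H_i$.

Step $i$ *reads* the entry $(u_i,H_{i-1})$ and *lands on* the entry $(u_i,H_i)$. We say that it *touches* both. The step is *fresh* if no earlier step of the leg has read $(u_i,H_{i-1})$ and, in case $K=\mathbf{cr}$, no earlier step has landed on it.

**Definition 3.3.** A *relay* is a sequence of legs that covers a route, such that the last move of each leg is the first move of the next. Each leg except the final one must have at least two steps and end with a fresh step. Different legs may use different algebras.

**Proposition 3.4.** From a relay of $e$ legs, each in an algebra in $K$ with $s$ valuations, one can construct a model of $x$ in $K$ with $es$ valuations.

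*Proof.* Take disjoint copies of the algebras, one for each leg, and keep all values. Turn every entry that is not read by its leg into a loop. In each non-final leg, *redirect* the entry read by the last step: its new target is the valuation $H_1$ of the next leg. That step is fresh, so no earlier step is affected. Evaluation from the valuation $H_0$ of the first leg therefore follows the route.

It remains to check the laws at an entry $(u,H)$ that is not a loop. Its target is $H_i$ and its value is $b_i$, for some step $i$ of some leg, where $u_i=u$ and step $i$ is not redirected. For a redirected entry, this is step 1 of the next leg.

If $K\ne\mathbf{fr}$, then $u/H_i=b_i$ in the algebra of that leg, and this value was kept. If $K=\mathbf{cr}$, then $(u,H_i)$ was also a loop. It has not been redirected, since step $i$ lands on it and a redirected step would be later and fresh. Hence it is still a loop. ∎

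**Proposition 3.5.** Let $V\in K$ be a model of $x$ and let $\ell\ge1$ be an integer. There is a relay of at most $n/\ell+1$ legs in $V$, each of which touches at most $2\ell+2$ entries.

*Proof.* Follow the evaluation of $x$ in $V$. End each leg at its $(\ell+1)$-th fresh step, or at the end of the route if that comes first. If the route continues, begin the next leg with the same step. The beginnings of consecutive legs are at least $\ell$ steps apart.

A step that is not fresh touches no new entry. Either it repeats an earlier step, or $K=\mathbf{cr}$ and it reads an entry that was landed on, which is a loop. ∎

## 3.3 Finding a Relay

Since a leg touches few entries, we can guess them by colour-coding [2]. We use the following result of Naor, Schulman and Srinivasan [11]. Given a set $X$ and an integer $q$, one can list in time $2^{O(q)}|X|^{O(1)}$ a family of maps $X\to\{1,\dots,q\}$ such that every subset of at most $q$ elements is mapped injectively by some member.

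**Theorem 3.6.** Given a formula $x$ of size $n\ge2$ and an integer $s\le n$ with $\mu_K(x)\le s$, one can find in polynomial time a model in $K$ with
$$O\!\left(\frac{s\log(2s)\,n}{\log n}\right)$$
valuations. In particular, for propositionally satisfiable $x$ one can find a contractive model with $O(n/\log n)$ valuations.

*Proof.* Put $\ell=\lceil\log n/\log(2s)\rceil$ and $q=2\ell+2$. Let $X$ be the set of entries $(a,H)$, where $a$ occurs in $x$ and $H\in\{1,\dots,s\}$. All other atoms will be false loops. Compose each map in the above family with each map $\{1,\dots,q\}\to\{\mathrm T,\mathrm F\}\times\{1,\dots,s\}$. This gives $(2s)^{O(\ell)}n^{O(1)}=n^{O(1)}$ tables. Every choice of values and targets for at most $q$ entries appears in one of them.

In each table, simultaneously turn all entries at which a law of $K$ fails into loops. Values are unchanged and loops remain loops, so the resulting algebra is in $K$.

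After adding isolated valuations if necessary, $x$ has a model $V\in K$ on $\{1,\dots,s\}$. Consider a leg given by Proposition 3.5. Some table agrees with $V$ on all entries that this leg touches. The laws at an entry read by a step involve only the two entries touched by that step, so none of the entries read is modified. The leg is therefore also a leg in one of our algebras.

A leg is determined by its algebra, first move, first valuation and length. Hence we can list all legs in our algebras, and find a relay with the fewest legs by a shortest-path search on the moves. Proposition 3.4 turns this relay into a model with at most $s(n/\ell+1)$ valuations. ∎

**Corollary 3.7.** If $\mu_K(x)$ is finite, one can find in polynomial time a model in $K$ whose number of valuations is within a factor $O(n\log\log n/\log n)$ of $\mu_K(x)$.

*Proof.* Run the algorithm for every $s\le\log n$, also construct the model of [13], and return the smallest model found. If $\mu_K(x)\le\log n$, Theorem 3.6 applies. Otherwise $n+1$ valuations are few enough. ∎

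A faster algorithm for propositional satisfiability would save more than a logarithm, as the next proposition shows.

**Proposition 3.8.** Let $x$ be propositionally satisfiable and let $1\le k\le n$. Finding a model of $x$ with at most $n/k$ valuations reduces in polynomial time to finding a satisfying assignment of a propositional formula with at most $k$ variables and size at most $n$.

*Proof.* Move all negations to the atoms, which does not change evaluation. Select the $k$ most frequent atoms, or all atoms if there are fewer, and call the others *rare*. Each rare atom occurs at most $n/k$ times. Replacing all rare literals by $\mathrm T$ gives a satisfiable propositional formula.

Take a satisfying assignment of it, and let the selected atoms be loops with these values everywhere. Making every rare literal true then gives a route. Let $(u_1,b_1),\dots,(u_d,b_d)$ be its steps on rare atoms, and let $H_i$ be the number of $j<i$ with $u_j=u_i$. The entries $(u_i,H_i)$ are distinct. We can therefore give each the value $b_i$ and, for $i<d$, the target $H_{i+1}$. Evaluation from valuation 0 follows the route. ∎

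The next two chapters establish a connection in the opposite direction.

# 4 Hard Formulas

It is not enough to repeat a hard propositional formula many times, because an algebra can give the same inconsistent answers to every copy. We will instead use several formulas that are hard to satisfy *at the same valuation*. They will all evaluate the same sequence of atoms, so that an algebra cannot tell them apart except by counting.

## 4.1 Tests

Let $w=u_1\cdots u_L$ be a word of atoms. For a valuation $H_0$, put $H_i=u_i\bullet H_{i-1}$. We write $w\bullet H_0=H_L$, and call the string $(u_1/H_0)\cdots(u_L/H_{L-1})$ the *reply* to $w$ at $H_0$. The formula
$$S_w=(u_1\vee\mathrm T)\wedge\dots\wedge(u_L\vee\mathrm T)$$
always evaluates exactly the word $w$ and is always true. For empty $w$ it is $\mathrm T$.

**Definition 4.1.** A *test* of length $L$ is a propositional formula over $z_1,\dots,z_L$ in which each variable occurs at most once, and the variables occur in increasing order. A string in $\{\mathrm T,\mathrm F\}^L$ *passes* the test if it makes it true.

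The next proposition adapts the way in which full evaluation is expressed by short-circuit connectives in [5].

**Proposition 4.2.** Given a test $\tau$ and a word $w$, both of length $L\ge1$, one can compute in polynomial time a formula $\langle\tau\rangle_w$ of size at most $2L^2$ with the following properties. At every valuation $H$ of every algebra, $\langle\tau\rangle_w\bullet H=w\bullet H$. Moreover, $\langle\tau\rangle_w/H=\mathrm T$ if and only if the reply to $w$ at $H$ passes $\tau$.

*Proof.* After simplification, $\tau$ is either a constant or built from variables by $\neg$ and $\wedge$. For a constant, take $S_w$ or $\neg S_w$. Otherwise we use induction.

For $\tau=z_i$, write $w=v\,u_i\,v'$ and take $S_v\wedge((u_i\vee\neg S_{v'})\wedge S_{v'})$. Whatever the value of $u_i$, exactly one copy of $S_{v'}$ is evaluated. For $\tau=\neg\tau_1$, take $\neg\langle\tau_1\rangle_w$.

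For $\tau=\tau_1\wedge\tau_2$, split $w=w_1w_2$ so that the variables of $\tau_j$ refer to positions in $w_j$. Take
$$(\langle\tau_1\rangle_{w_1}\vee\neg S_{w_2})\wedge\langle\tau_2\rangle_{w_2}.$$
If $\tau_1$ is passed, this continues with $\langle\tau_2\rangle_{w_2}$. If not, it evaluates $S_{w_2}$ and is false. Its size is at most $2|w_1|^2+|w_2|+2|w_2|^2\le2L^2$. ∎

## 4.2 Simultaneous Tests

Deciding whether one test can be passed is easy. A few tests together can express an arbitrary SAT instance. We split its variables into groups and write the value of each group in unary, as in the $k\log n$ trick of [1].

**Proposition 4.3.** Let $\varphi$ be a propositional formula with $k$ variables and size $m\ge1$, and let $g$ divide $k$. Put $h=2^{k/g}-1$ and $L=mghk$. One can compute in time $L^{O(1)}$ a list of $4g+3$ tests of length $L$ such that:

a. if $\alpha\in\{\mathrm T,\mathrm F\}^k$ satisfies $\varphi$, then the string $\alpha\alpha\cdots\alpha$ of length $L$ passes all tests;

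b. if some string passes all tests, then $\varphi$ is satisfiable.

*Proof.* Split the variables into $g$ groups of $k/g$. For $\beta\in\{\mathrm T,\mathrm F\}^k$, let $v_\gamma(\beta)\in\{0,\dots,h\}$ be the restriction of $\beta$ to group $\gamma$, read in binary with the most significant bit first.

Cut a string of length $L$ into pieces of length $k$. Index them in lexicographic order by triples $(j,\gamma,i)$, where $1\le j\le m$, $1\le\gamma\le g$ and $1\le i\le h$. From the piece $\beta$ with index $(j,\gamma,i)$ we derive one bit. For odd $j$ it states that $v_\gamma(\beta)\ge i$, and for even $j$ it states that $h-v_\gamma(\beta)\ge i$.

This bit is computed by a test on the piece. To compare a number with a constant, join its first bit to the comparison of the remaining bits, using $\wedge$ if the first bit of the constant is 1 and $\vee$ otherwise. The empty comparison is $\mathrm T$. Subtracting from $h$ just negates all bits. By substitution, it now suffices to give tests on the derived bits. The $h$ derived bits with given $j$ and $\gamma$ form *block* $(j,\gamma)$.

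First we control the shape of the blocks. One test is the conjunction of $y_i\vee\neg y_{i+1}$ over all blocks $y_1\cdots y_h$ and all odd $i<h$. A second test does the same for even $i$. Both are passed exactly when each block has the form $\mathrm T^c\mathrm F^{h-c}$. We say that such a block *encodes* the number $c$ if $j$ is odd, and $h-c$ if $j$ is even.

Next we compare block $(j,\gamma)$, say $y=\mathrm T^c\mathrm F^{h-c}$, with block $(j+1,\gamma)$, say $y'=\mathrm T^{c'}\mathrm F^{h-c'}$. They encode the same number exactly when $c+c'=h$. Define
$$
\begin{aligned}
A_{h+1}&=\mathrm T, & A_i&=(y_i\wedge A_{i+1})\vee y'_{h+1-i},\\
A'_{h+1}&=\mathrm F, & A'_i&=y_i\wedge(A'_{i+1}\vee y'_{h+1-i}).
\end{aligned}
$$
In both $A_1$ and $A'_1$ the variables occur in the order $y_1,\dots,y_h,y'_1,\dots,y'_h$. The formula $A_1$ holds exactly when $c=h$ or $y'_{h+1-i}$ holds for some $i\le c+1$. That is, it states $c+c'\ge h$. The formula $A'_1$ holds exactly when $y'_{h+1-i}$ holds for some $i\le c$. That is, it states $c+c'\ge h+1$.

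Fix $\gamma$ and a parity. The conjunction of the formulas $A_1$ over all $j<m$ of that parity is a test, since these pairs of blocks follow one another without overlap. So is the conjunction of the formulas $\neg A'_1$. Given the shape of the blocks, these $4g$ tests state that the number encoded by block $(j,\gamma)$ does not depend on $j$. The blocks then describe a single assignment.

Finally, let $Q\subseteq\{0,\dots,h\}$. Let $D_{h+1}$ be the truth value of $h\in Q$. Put $D_i=\neg y_i\vee D_{i+1}$ if $i-1\in Q$, and $D_i=y_i\wedge D_{i+1}$ otherwise. On the block $\mathrm T^c\mathrm F^{h-c}$, the test $D_1$ states that $c\in Q$. In particular, a test can extract any bit of the encoded number.

For each $j$, replace the $j$-th variable occurrence of $\varphi$ by the test that extracts this variable from block $(j,\gamma)$, where $\gamma$ is its group. The result is our last test. It states that the described assignment satisfies $\varphi$, which proves (b.). In the string $\alpha\alpha\cdots\alpha$, each block $(j,\gamma)$ has the required shape and encodes $v_\gamma(\alpha)$, which proves (a.). ∎

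## 4.3 Dense Placement

We must now force a small algebra to take all the tests at one valuation. For this we use periodicity.

**Proposition 4.4.** Let $w$ be a word, and let $G_{i+1}=w\bullet G_i$ for $i\ge0$ in an algebra with at most $N$ valuations. There is a $p\in\{1,\dots,N\}$ such that $G_i=G_j$ whenever $i,j\ge N$ and $i\equiv j\pmod p$.

*Proof.* Two of $G_0,\dots,G_N$ coincide. Let $p$ be the difference of their indices. ∎

Repeating each test many times already gives a first lower bound.

**Theorem 4.5.** For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish propositionally satisfiable formulas from formulas with $\mu_{\mathbf{fr}}(x)>n^{1-\varepsilon}$.

*Proof.* Apply Proposition 4.3 to $\varphi$ with $g=k$. This gives tests $\tau_1,\dots,\tau_t$ of length $L=mk^2$, where $t=4k+3$. Let $w=(a_1\cdots a_k)^{L/k}$ and $N=(4tL^2)^{\lceil1/\varepsilon\rceil}$. Let $x$ be the conjunction of $2N$ copies of $\langle\tau_1\rangle_w$, followed by $2N$ copies of $\langle\tau_2\rangle_w$, and so on. Then $n\le4tL^2N\le N^{1+\varepsilon}$, so $n^{1-\varepsilon}\le N$.

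If $\alpha$ satisfies $\varphi$, then the single valuation that gives $a_i$ the value $\alpha_i$ satisfies $x$. Conversely, take a model with at most $N$ valuations. Let $G_i$ be the valuation after $i$ conjuncts, and take $p$ from Proposition 4.4. Each test is taken at $G_i$ for $N$ consecutive indices $i\ge N$, one of which is congruent to $N$ modulo $p$. The reply to $w$ at $G_N$ therefore passes every test, so $\varphi$ is satisfiable. ∎

## 4.4 Sparse Placement

The last proof spends up to $4tL^2$ atom occurrences for each valuation that it rules out. We can afford little more than $k$. Most of the formula must therefore consist of cheap copies of $S_{a_1\cdots a_k}$, with a test only now and then. Yet whatever period the algebra has, some residue class must still contain all the tests.

This calls for a small set that contains an arithmetic progression of every difference, which is known as an arithmetic Kakeya set. Its points must also be far apart, so that the tests do not overlap. The following proposition is proved in the appendix.

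**Proposition 4.6.** There is a constant $C_1$ with the following property. Given integers $t\ge2$, $W\ge4t$ and $N\ge W^{C_1\log^2t}$, one can compute in time $N^{O(1)}$ disjoint sets $Z_1,\dots,Z_t$ of integers in $[N,(2t+2)N)$ such that:

a. their union has at most $N/W^2$ elements, any two of which differ by at least $W$;

b. for every $p\in\{1,\dots,N\}$ there are $z_1\in Z_1,\dots,z_t\in Z_t$ that are all congruent modulo $p$.

It matters that the exponent $C_1\log^2t$ grows more slowly than $t$. Using more tests then shortens them by more than it costs to align them. We can now give the main construction.

**Lemma 4.7.** There is a constant $C$ with the following property. Let $\varphi$ be a propositional formula with $k\ge8$ variables and size $m\ge1$. Let $g,r\ge2$ be divisors of $k$, and let $n$ be an integer with
$$n\ge\left(mk\,2^{k/g}\right)^{C\log^2g}.\tag{$\star$}$$
One can compute in time $n^{O(1)}$ a formula $x$ of size $n$ over $r$ atoms such that:

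a. if $\varphi$ is satisfiable, then $\mu_{\mathbf{cr}}(x)\le2k/r$, and $\mu_{\mathbf{cr}}(x)=1$ in case $r=k$;

b. if $\varphi$ is not satisfiable, then $\mu_{\mathbf{fr}}(x)>n/(14gr)$.

*Proof.* Let $\psi$ be the disjunction of the $k$ formulas obtained from $\varphi$ by shifting its variables cyclically. Then $\psi$ is satisfiable exactly when $\varphi$ is, and its satisfying assignments are closed under cyclic shifts. Proposition 4.3 for $\psi$ gives tests $\tau_1,\dots,\tau_t$, where $t=4g+3$. Their length $L$ satisfies
$$4t\le gk^2\le L\le mk^3\,2^{k/g}.$$
Put $N=\lfloor n/(14gr)\rfloor$. Since $g,r\le k$, condition $(\star)$ gives $N\ge L^{C_1\log^2t}$ if $C$ is large enough. Take $Z_1,\dots,Z_t$ from Proposition 4.6 with $W=L$.

Let $w=a_1\cdots a_r$, and call one evaluation of $w$ a *round*. The formula $x$ is a conjunction that covers rounds $0,\dots,(2t+3)N-1$ in order. For each $z\in Z_j$, the $L/r$ rounds starting with round $z$ are covered by one conjunct $\langle\tau_j\rangle_{w^{L/r}}$. By Proposition 4.6a these stretches are disjoint. Every other round is covered by a conjunct $S_w$. The size so far is at most
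$$(2t+3)Nr+2L^2\cdot N/L^2\le(8g+11)rN\le14grN\le n.$$
We append conjuncts $a_1\vee\mathrm T$ until the size is exactly $n$.

For (a.), let $\alpha$ satisfy $\psi$. Suppose that a valuation replies $\alpha\alpha\alpha\cdots$ to $www\cdots$. Then each test receives a repetition of a cyclic shift of $\alpha$, which passes it. So $x$ is true at this valuation. If $r=k$, an algebra with one valuation gives this reply.

In general, take valuations $(i,0)$ and $(i,1)$ for $0\le i<k/r$, with the first coordinate read modulo $k/r$. Put $a_1\bullet(i,0)=(i,1)$ and $a_r\bullet(i,1)=(i+1,0)$, and let all other entries be loops. For $j<r$, give $a_j$ the value $\alpha_{ir+j}$ at $(i,0)$ and $(i,1)$. Give $a_r$ the value $\alpha_{ir+r}$ at $(i,1)$ and $(i+1,0)$. As $a_1\ne a_r$, this algebra is contractive, and $(0,0)$ gives the required reply.

For (b.), suppose that $x$ has a model with at most $N$ valuations. Every conjunct is evaluated and is true. By Proposition 4.2, a conjunct that starts with round $i$ is evaluated at $G_i$, where $G_0$ is the initial valuation and $G_{i+1}=w\bullet G_i$. Take $p$ from Proposition 4.4, and then $z_1,\dots,z_t$ from Proposition 4.6b. We get $G_{z_1}=\dots=G_{z_t}$. The reply to $w^{L/r}$ at this valuation passes all $t$ tests, so $\psi$ and $\varphi$ are satisfiable. For unsatisfiable $\varphi$ we conclude that $\mu_{\mathbf{fr}}(x)\ge N+1>n/(14gr)$. ∎

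# 5 Lower Bounds

It remains to choose the parameters. In Lemma 4.7 the small models are contractive, while the lower bound holds for arbitrary algebras. The results will therefore apply to all three classes at once.

**Theorem 5.1.** Assume Weak ETH, and let $\varepsilon>0$.

a. Let $s(n)$ be an integer function, computable in time $n^{O(1)}$, with $1\le s(n)\le\log n$. No polynomial-time algorithm distinguishes
$$\mu_{\mathbf{cr}}(x)\le s(n)\qquad\text{from}\qquad\mu_{\mathbf{fr}}(x)>\frac{s(n)\,n}{(\log n)^{1+\varepsilon}}$$
for all large $n$.

b. On formulas over two atoms, no polynomial-time algorithm distinguishes $\mu_{\mathbf{cr}}(x)\le(\log n)^{1+\varepsilon}$ from $\mu_{\mathbf{fr}}(x)>n/(\log n)^{\varepsilon}$ for all large $n$.

*Proof.* We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/4$. Let $\varphi$ be a 3-CNF with $k$ variables and no repeated clauses, so that $m=O(k^3)$. By at most doubling $k$, we may assume that it is a power of two. We also assume that $k$ is large.

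Let $n=2^{\lceil k^{1-\delta}\rceil}$, and let $g$ be a power of two between $k^{3\delta/2}$ and $2k^{3\delta/2}$. The logarithm of the right-hand side of $(\star)$ is $O(k^{1-3\delta/2}\log^2k)$, so $(\star)$ holds. Since $\delta\le1/4$, we also have
$$(\log n)^{1+\varepsilon}\ge k^{1+2\delta},\qquad(\log n)^{\varepsilon}\ge k^{3\delta}.$$

For (a.), write $s=s(n)$. Let $q=1$ if $s=1$, and otherwise let $q$ be the largest power of two with $2q\le s$. Then $s/4\le q\le k/2$. Apply Lemma 4.7 with $r=k/q$. If $\varphi$ is satisfiable, then $\mu_{\mathbf{cr}}(x)\le s$. If not, then
$$\mu_{\mathbf{fr}}(x)>\frac{qn}{14gk}\ge\frac{sn}{112\,k^{1+3\delta/2}}\ge\frac{sn}{(\log n)^{1+\varepsilon}}.$$

For (b.), apply the lemma with $r=2$. If $\varphi$ is satisfiable, then $\mu_{\mathbf{cr}}(x)\le k\le(\log n)^{1+\varepsilon}$. If not, then $\mu_{\mathbf{fr}}(x)>n/(28g)\ge n/(\log n)^\varepsilon$.

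In either case, a polynomial-time algorithm would decide $\varphi$ in time $n^{O(1)}=2^{O(k^{1-\delta})}$. This contradicts Weak ETH. ∎

**Corollary 5.2.** Assume Weak ETH, and let $\varepsilon>0$. No polynomial-time algorithm finds a model with $O(n/(\log n)^{1+\varepsilon})$ valuations for every propositionally satisfiable formula. Nor does any approximate $\mu_K$ within a factor $O(n/(\log n)^{1+\varepsilon})$, even over two atoms.

*Proof.* An algorithm that finds models can be run with a time limit and its output can be checked. The first statement thus follows from Theorem 5.1a with $s=1$, and the second from Theorem 5.1b. In both cases we use $\varepsilon/3$ in place of $\varepsilon$. ∎

Even an arbitrarily slow improvement over $n/\log n$ would yield a subexponential satisfiability algorithm for general propositional formulas. This implication needs no hypothesis.

**Theorem 5.3.** Suppose that a polynomial-time algorithm finds a model with $o(n/\log n)$ valuations for every propositionally satisfiable formula. Then for every $\delta>0$ there is a $\gamma>0$ such that satisfiability of propositional formulas with $k$ variables and size at most $2^{\gamma k}$ can be decided in time $O(2^{\delta k})$.

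*Proof.* Choose $c$ so that the construction of Lemma 4.7, the algorithm and a check of its output together take time $O(n^c)$. Put $\eta=\delta/c$. Fix $g\ge2$ with $3C\log^2g\le\eta g$, and put $\gamma=1/g$.

Add fewer than $g$ variables so that $g$ divides $k$. For large $k$ we have $mk2^{k/g}\le2^{3k/g}$, so $n=2^{\lceil\eta k\rceil}$ satisfies $(\star)$. Apply the lemma with $r=k$. If $\varphi$ is unsatisfiable, then every model has more than
$$\frac{n}{14gk}\ge\frac{\eta}{14g}\cdot\frac{n}{\log n}$$
valuations. If $\varphi$ is satisfiable and $k$ is large, the algorithm finds a model with fewer. This decides $\varphi$ in time $O(n^c)=O(2^{\delta k})$. ∎

# 6 Conclusion

In the worst case, the bound of $n+1$ valuations from [13] is optimal up to an additive constant for free and for contractive algebras. For formulas with a model of bounded size, polynomial time saves a factor of order $\log n$. Under Weak ETH it cannot save $(\log n)^{1+\varepsilon}$, even when the formula could be satisfied without any side-effects.

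This algorithmic limit is the same for free, repetition-proof and contractive algebras. The smallest model of an individual formula, however, depends strongly on the class. Repetition-proof and contractive algebras satisfy the same formulas, but the former may need three valuations where the latter need $n-2$.

We have not determined whether the factor $\log(2s)$ in Theorem 3.6 is necessary. Our hard formulas also use the constant $\mathrm T$ to conceal the tests, and we do not know whether smaller models can be found for constant-free formulas.

# A Proof of Proposition 4.6

The first proposition is the construction of Green and Ruzsa [9, Section 5], with a cruder estimate. We include the proof because we need its explicit form.

**Proposition A.1.** For each $t\ge2$ there is an integer $B\ge3$ with $\log B=O(\log^2t)$ and the following property. For every power $E=B^h$ there is a map $f$ from $\{0,\dots,E-1\}$ to itself such that, for each $j\in\{1,\dots,t\}$, the expression $f(e)+je$ takes at most $E/2^h$ values. The map is computable in time polynomial in $E$.

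*Proof.* Let $\nu$ be least with $(t+1)(2/3)^\nu\le1/2$, and let $B$ be the product of the first $\nu$ odd primes. By Bertrand's postulate, $\log B=O(\nu^2)=O(\log^2t)$.

For a digit $0\le e<B$, put $f(e)=e^2\bmod B$. Modulo an odd prime $p$, completing the square shows that $e^2+je$ takes $(p+1)/2\le2p/3$ values. By the Chinese remainder theorem, $f(e)+je$ takes at most $(2/3)^\nu B$ values modulo $B$. It lies in $[0,(t+1)B)$, so it takes at most $B/2$ integer values.

For $e=\sum_{i<h}e_iB^i$ in base $B$, put $f(e)=\sum_{i<h}f(e_i)B^i$. Then $f(e)+je=\sum_{i<h}(f(e_i)+je_i)B^i$ takes at most $(B/2)^h$ values. ∎

To keep the points apart, we stretch copies of this construction by a factor $W$ and then insert them a part at a time.

*Proof of Proposition 4.6.* Every $p\le N$ has a multiple $d$ in $[N,2N)$. For (b.), it therefore suffices to place, for each such $d$, a progression of difference $d$ whose $j$-th point belongs to $Z_j$.

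Take $B$ from Proposition A.1, and put $b=\log B$ and $Y=N^{1/(2b)}$. By choosing $C_1$ large, we can make $Y$ exceed any fixed power of $W$. Since $t\le W/4$ and $b=O(\log^2W)$, we may thus assume
$$(t+1)WB\le W^{b+2}\le\sqrt N,\qquad 2t(1+2b\log Y)\,W^2\le Y.\tag{A.1}$$
Let $E=B^h$ be the largest power of $B$ with $(t+1)WE\le N$. By (A.1) we have $E\ge\sqrt N$, so $2^h=E^{1/b}\ge Y$. Let $f$ be the corresponding map.

Cut $[N,2N)$ into intervals of length $WE$, the last possibly shorter, and split each interval into its residue classes modulo $W$. This gives at most $W\lceil N/(WE)\rceil\le2N/E$ *families* of differences. If $d_0$ is the least member of a family, then its members have the form $d=d_0+We$ with $0\le e<E$. To such a $d$ we assign the progression
$$z_j(d)=Wf(e)+jd=jd_0+W(f(e)+je),\qquad j=1,\dots,t.$$
These points lie in $[N,(2t+1)N)$. By Proposition A.1, the progressions of one family contain at most $tE/Y$ points in total.

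Within a family, two points with the same index $j$ either coincide or differ by at least $W$. Points with different indices also differ by at least $W$, because
$$jd_0\le z_j(d)\le jd_0+W(t+1)(E-1)\le(j+1)d_0-W.$$

We start with empty sets $Z_j$ and treat the families one by one, in stages. Call a shift $\sigma\in\{0,\dots,N-1\}$ *good* for $d$ if every point $z_j(d)+\sigma$ is at distance at least $W$ from all points placed in earlier stages. In each stage, choose a shift that is good for as many untreated members of the current family as possible. For each of these members $d$ and each $j$, add $z_j(d)+\sigma$ to $Z_j$. This adds at most $tE/Y$ points, and it keeps the sets disjoint and their elements at least $W$ apart.

As long as at most $N/W^2$ points have been placed, at most $t\cdot2W\cdot N/W^2\le N/2$ shifts are not good for a given $d$. By averaging, the chosen shift is then good for at least half of the untreated members. Each family is thus finished within $1+\log N$ stages. Over all families, these stages place at most
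$$\frac{2N}{E}\,(1+\log N)\,\frac{tE}{Y}=\frac{2t(1+2b\log Y)\,N}{Y}\le\frac N{W^2}$$
points, by (A.1). By induction on the stages, the bound $N/W^2$ therefore holds throughout, and every difference is treated.

All points lie in $[N,(2t+2)N)$. Trying every shift in every stage takes time $N^{O(1)}$. ∎
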